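# The Tradeoff Between Rounds and Accuracy in Adaptive Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive sparse recovery algorithm takes linear measurements of $x\in\mathbb R^n$ in $R$ rounds. Its squared error must be at most $1+\epsilon$ times that of the best $k$-sparse approximation. For constant $R$ and a large constant $\epsilon$, Kamath and Price showed that the cost is $k\log^{1/R}(n/k)$ measurements, up to a $\log^*k$ factor and provided $k$ is small. The dependence on $\epsilon$ was open even for two rounds.

We determine the cost up to a constant factor for every fixed $R$, every $k\le n/2$, and every $\epsilon\ge0$. With $L=\log(n/k)$ and logarithms truncated below at 1, the answer for $\sqrt{kL/n}\le\epsilon\le1$ is
$$\Theta\Big(k\,(L/\epsilon)^{1/R}+\frac k\epsilon\max_{0\le s\le R-2}\log^{(R-1-s)}(\epsilon^sL)\Big),$$
where $\log^{(j)}$ is the $j$-fold logarithm. If also $\epsilon\le1/L$, the cost is $\Theta(\frac k\epsilon\log^{(R)}(n/k))$ with constants independent of $R$. In that range, $\log^*(n/k)-O(1)$ rounds are necessary and sufficient for $O(k/\epsilon)$ measurements.

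## 1 Introduction

In sparse recovery, an unknown vector $x\in\mathbb R^n$ is accessed through linear measurements. An algorithm performs $(k,1+\epsilon)$-sparse recovery if, for every $x$, with probability at least $3/4$ its output $\hat x$ satisfies
$$\|x-\hat x\|_2^2\le(1+\epsilon)\min_{k\text{-sparse }x'}\|x-x'\|_2^2.\tag{1}$$
The output need not be sparse. An $R$-round algorithm sees $A_1x,\dots,A_Rx$, and may choose each matrix, including its number of rows, using the earlier answers. Let $M_R(n,k,\epsilon)$ be the least worst-case total number of rows that suffices.

Kamath and Price [KP19] nearly determined $M_R$ for constant $R$ and large constant approximation factors. Their algorithm requires $1+\epsilon>16$, and their lower bound does not grow as $\epsilon\to0$. With one round, accuracy multiplies the cost by $1/\epsilon$ [GLPS10, PW11], so one might guess $\frac k\epsilon\log^{1/R}(n/k)$ in general. We show that this guess is too large for every fixed $R\ge2$, and we find the correct answer.

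Throughout, $1\le k\le n/2$, norms are Euclidean, and $c$, $C$ and implied constants are absolute unless a parameter is declared fixed. Put $\operatorname{Log}z=\max\{1,\ln z\}$, let a superscript $(j)$ denote $j$-fold iteration, and define
$$L=\operatorname{Log}\frac nk,\qquad \epsilon_*=\sqrt{\frac kn\operatorname{Log}^{(R)}\frac nk},\qquad \tau=\max_{0\le s\le R-2}\operatorname{Log}^{(R-1-s)}(\epsilon^sL),$$
with $\tau=1$ when $R=1$. Let
$$\Psi=\begin{cases}k+k\big(L/\ln(1+\epsilon)\big)^{1/R}&\epsilon>1,\\ k(L/\epsilon)^{1/R}+k\tau/\epsilon&\epsilon_*\le\epsilon\le1,\\ \epsilon_*n&0\le\epsilon<\epsilon_*,\end{cases}\qquad \rho=\min\Big\{R,\ 1+\frac{\ln L}{\operatorname{Log}(1/\epsilon)}\Big\},$$
with $\rho=1$ when $\epsilon=0$. Our main result (Theorem 2.5 and Corollary 3.10) is that, for all $n,k,R$ and $\epsilon\ge0$,
$$\boxed{\ c\,\Psi/\rho\ \le\ M_R(n,k,\epsilon)\ \le\ C\rho\,\Psi.\ }\tag{2}$$
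The bounds match up to a constant whenever $R=O(1)$. They also match for every $R$ when $\epsilon\le L^{-\Omega(1)}$.

| | Paper | Measurements | Rounds | Comment |
|---|---|---|---|---|
| Upper | [GLPS10] | $kL/\epsilon$ | 1 | |
| | [IPW11] | $\frac k\epsilon\log\frac k\epsilon+kL$ | 2 | |
| | [NSWZ18] | $\frac k\epsilon R\log^{1/(R-3)}n$ | $R\ge4$ | as adapted in [KP19] |
| | [NSWZ18] | $\frac k\epsilon\log\log\frac1\epsilon+k\log L$ | $O(\log^*k\log L)$ | |
| | [KP19] | $5^RkL^{1/R}\log^*(5^Rk)$ | $R$ | $\epsilon>15$ |
| | Corollary 3.10 | $\rho\Psi$ | $R$ | all $k,\epsilon$ |
| Lower | [PW11] | $kL/\epsilon$ | 1 | $\epsilon>\sqrt{k\log n/n}$ |
| | [ACD13] | $k/\epsilon$ | any | $n$ large |
| | [PW13] | $R\log^{1/R}n$ | $R\le\log\log n$ | |
| | [KP19] | $kL^{1/R}/R$ | $R$ | $\log k<L^{1/R}$ |
| | Theorem 2.5 | $\Psi/\rho$ | $R$ | all $k,\epsilon$ |

*Table 1: Bounds for $(k,1+\epsilon)$-sparse recovery, omitting constants.*

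Here are three consequences for $\sqrt{kL/n}\le\epsilon\le1$.

- Two rounds cost $\Theta\big(k\sqrt{L/\epsilon}+\frac k\epsilon\operatorname{Log}L\big)$.
- Fix $R\ge2$ and $\alpha>0$, and take $\epsilon=L^{-\alpha}$. The cost is $\Theta(k(L/\epsilon)^{1/R})$ if $\alpha<1/(R-1)$. Otherwise it is $\Theta\big(\frac k\epsilon\operatorname{Log}^{(R-\lceil1/\alpha\rceil)}L\big)$.
- If $\epsilon\le1/L$, the cost is $\Theta\big(\frac k\epsilon\operatorname{Log}^{(R)}(n/k)\big)$ uniformly in $R$.

At constant $\epsilon$, our theorems give $\Omega(kL^{1/R})$ and $O(RkL^{1/R})$. Thus they also remove the restriction on $k$ and the $\log^*k$ factor from [KP19].

We do not close the gap in (2) when $\rho$ is unbounded. We also count only measurements: one decoding subroutine searches over all supports.

### 1.1 Related Work

Indyk, Price and Woodruff [IPW11] obtained $O(\frac k\epsilon\log\log n)$ measurements by repeatedly shrinking a candidate set to raise its signal-to-noise ratio (SNR). Nakos, Shi, Woodruff and Zhang [NSWZ18] separated the roles of $n$ and $\epsilon$, using a growing number of rounds. The adaptive lower bounds in Table 1 depend on $\epsilon$ or on $n$, but none couples the two.

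Discarding most candidates at low SNR is the idea behind distilled sensing [HCN11]. Iterated logarithms also govern the search for the most biased coins in few rounds [AAAK17]. Those models draw fresh noise for each observation. In (1), the noise is a fixed, arbitrary part of the input.

### 1.2 Overview of Lower Bound

**Prior work.** We use the instance of [KP19], which extends that of [PW13]: one spike in each of $k$ blocks, plus Gaussian noise. As in [KP19], we set aside a few spikes in each round. Their analysis applies the Shannon–Hartley theorem to the posterior, where the spikes are dependent, and loses an additive $\log k$ per measurement. We cannot afford even an additive constant, because an early measurement carries only $O(\epsilon)$ information.

**Two regimes of growth.** Heuristically, knowing $b$ nats about each spike raises the SNR to $\epsilon e^b$. With $u$ measurements per spike, the next round then yields
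$$b'\approx u\ln(1+\epsilon e^b).$$
While $b\ll\ln(1/\epsilon)$, this map exponentiates $b$. Afterwards it multiplies $b$ by $u$. Each possible time for the switch gives a necessary condition for reaching $b\approx L$, and these conditions are the terms of $\Psi$.

**Avoiding the posterior.** We compare the true experiment with reference experiments in which the remaining spikes are independent of each other and of the transcript. Lemma 2.3 bounds the second moment of the one-round likelihood ratio there, with the right behavior at both low and high SNR. The resulting tail bounds are exponential in $k$. They therefore survive both the change of measure and a union bound over all sets of remaining spikes.

### 1.3 Overview of Upper Bound

**Prior work.** A round of the algorithm in [KP19] hashes the coordinates into buckets with Gaussian weights, runs sparse recovery on three independent copies, and keeps the buckets found. This suits high SNR, where the allowed error exceeds the whole tail.

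**Pruning at low SNR.** For small $\epsilon$, as many as $K\approx k/\epsilon$ coordinates may compete with the top $k$. Following all of them to the end would be too expensive. We use $O(K\ln q)$ measurements to divide both the number of competitors and the noise level by $q$. The next round can then afford a far larger $q$, which produces the tower. A top coordinate may be lost, but then either it is negligible or other retained coordinates make up its energy.

**Boosting at high SNR.** Once few competitors remain, we switch to the triple hashing of [KP19], with two changes. A least-squares decoder replaces the algorithm of [PW12], which removes the $\log^*k$ factor. We also threshold against a noise estimate obtained in the first round, so that the sparsity at most doubles over this entire phase.

## 2 Lower Bound

Consider an $R$-round algorithm satisfying (1) with at most $m$ measurements. Then $m\ge k$. Indeed, a standard Gaussian vector on the first $k$ coordinates must be recovered exactly, and fewer than $k$ measurements leave it a nonatomic conditional law.

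Until Theorem 2.5, assume that $m\le\epsilon n$ and $d=\lfloor n/k\rfloor\ge16$. Take $k$ disjoint blocks of $d$ coordinates, and choose $X_i$ uniformly in block $i$, independently. The input is
$$x=\theta+w,\qquad\theta=\mu\sum_{i=1}^ke_{X_i},\qquad w\sim N(0,I_n),\qquad\mu^2=\gamma d,\qquad\gamma=10^4\epsilon.$$

Fix the algorithm's coins so that it succeeds with probability at least $3/4$ on this distribution. By Gram–Schmidt, we may assume that its rows, across all rounds, are orthonormal. Let $A_r$ have $m_r$ rows, and put $Y_r=A_rx$.

By induction on $r$, given $X$ and $Y_{\le r}$, the component of $w$ orthogonal to the rows used so far is standard Gaussian on that subspace. In particular, $Y_r\sim N(A_r\theta,I)$ given $X$ and $Y_{<r}$.

We start with two facts, proved in Appendix A. The first adapts a reduction from [PW11]. The second is a version of the bound of [ACD13].

**Lemma 2.1.** *The transcript determines a set $J$ of at most $2k$ coordinates that, with probability at least $1/2$, contains at least $k/2$ of the $X_i$.*

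**Lemma 2.2.** $m\ge ck/\epsilon$.

The next lemma replaces Shannon–Hartley. The quantity $2\ln\Phi$ in its proof is Sibson's information of order two [Sib69]. Write $\phi$ for the standard Gaussian density.

**Lemma 2.3.** *Let $V\in\mathbb R^p$ be a constant vector plus a sum of at most $k$ independent, finitely supported random vectors, each of squared norm at most $zp/k$. There is a positive probability density $q$ such that*
$$\mathbb E\int\frac{\phi(y-V)^2}{q(y)}\,dy\le(1+z)^{2p}.$$

*Proof.* For a finitely supported random vector $Z$, put
$$\pi_Z(y)=\big(\mathbb E\,\phi(y-Z)^2\big)^{1/2},\qquad\Phi(Z)=\int\pi_Z.$$
With $q=\pi_V/\Phi(V)$, the quantity to be bounded equals $\Phi(V)^2$.

Up to an additive constant, $\ln\pi_Z(y)+\|y\|^2/2$ equals $\frac12\ln\mathbb E e^{2\langle y,Z\rangle-\|Z\|^2}$, which is convex in $y$. Comparing its values at $y$, $y-a$ and $y-2a$ gives
$$\pi_Z(y-a)^2\le e^{\|a\|^2}\pi_Z(y)\,\pi_Z(y-2a).$$
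If $U$ is independent of $Z$ and $\|U\|^2\le v$, it follows that
$$\pi_{Z+U}(y)^2=\mathbb E_U\,\pi_Z(y-U)^2\le e^{v}\,\pi_Z(y)\,\mathbb E_U\,\pi_Z(y-2U).$$
Take square roots and integrate. Cauchy–Schwarz yields $\Phi(Z+U)\le e^{v/2}\Phi(Z)$. A constant vector has $\Phi=1$, so $\Phi(V/\sigma)\le e^{zp/(2\sigma^2)}$ for every $\sigma>0$.

For $\sigma\ge1$ we have $\phi(y)\le\phi(y/\sigma)$, and hence $\Phi(V)\le\sigma^p\Phi(V/\sigma)$. Choosing $\sigma^2=1+z$ gives
$$\Phi(V)^2\le(1+z)^pe^{pz/(1+z)}\le(1+z)^{2p}.\qquad\square$$

We can now prove a rigorous form of the recursion from the overview.

**Lemma 2.4.** *Let $\eta_1,\dots,\eta_R>0$ have sum at most $1/4$. Define $b_0=10$ and*
$$Q_r=e^{2b_{r-1}/\eta_r},\qquad b_r=3b_{r-1}+\frac{2m_r}k\ln(1+\gamma Q_r).\tag{3}$$
*Then $b_R>\frac18\ln(d/2)$ in some execution of the algorithm.*

*Proof.* Both $Q_r$ and $b_r$ are determined by $Y_{<r}$, and $b_r\ge10\cdot3^r$. Call coordinate $l$ *exposed* in round $r$ if $\|A_re_l\|^2>Q_rm_r/(kd)$. Since $\|A_r\|_F^2=m_r$, at most $kd/Q_r$ coordinates are exposed.

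We need one counting bound. Let $T$ be a fixed set with $|T|\le kd/Q$, where $Q\ge1$. Let $N$ count the $X_i\in T$, over any fixed set of blocks. For independent uniform $X_i$ we have $\mathbb EQ^N\le e^{Q|T|/d}\le e^k$, so
$$\Pr[N\ge\eta k]\le e^kQ^{-\eta k}.\tag{4}$$

*Reference experiments.* Fix $W\subseteq[k]$. For given values of $X_{\overline W}$ and $Y_{<r}$, let $X_W$ be uniform and consider
$$V=\mu\sum_{i\notin W}A_re_{X_i}+\mu\sum_{i\in W}A_re_{X_i}\mathbf 1\{X_i\text{ is not exposed in round }r\}.$$
Each random summand has squared norm at most $\gamma Q_rm_r/k$. Let $q_r^W(\cdot\mid X_{\overline W},Y_{<r})$ be the density given by Lemma 2.3 with $z=\gamma Q_r$.

In the experiment $\mathbb Q^W$, draw $X$ uniformly and then draw each $Y_r$ from $q_r^W$. Under $\mathbb Q^W$, the tuple $X_W$ is uniform and independent of $(X_{\overline W},Y)$. The true law of $(X,Y_{\le r})$ has density $\Lambda_r^W=\ell_1^W\cdots\ell_r^W$ with respect to $\mathbb Q^W$, where
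$$\ell_r^W=\frac{\phi(Y_r-A_r\theta)}{q_r^W(Y_r\mid X_{\overline W},Y_{<r})}.$$
An empty round has $\ell_r^W=1$.

*Bad events.* We bound three kinds of events under the true law.

(a) $\Lambda_{r-1}^W\le e^{kb_{r-1}}$, and at least $\eta_rk$ of the $X_i$ with $i\in W$ are exposed in round $r$. Change measure to $\mathbb Q^W$, condition on $(X_{\overline W},Y_{<r})$, and apply (4). The probability is at most
$$\mathbb E_{\mathbb Q^W}\big[e^{kb_{r-1}}e^kQ_r^{-\eta_rk}\big]=\mathbb E_{\mathbb Q^W}\,e^{k-kb_{r-1}}.$$

(b) $\Lambda_{r-1}^W\le e^{kb_{r-1}}$, no $X_i$ with $i\in W$ is exposed in round $r$, and $\ell_r^W>e^{k(b_r-b_{r-1})}$. On this event,
$$\Lambda_r^W\le e^{-kb_{r-1}}(1+\gamma Q_r)^{-2m_r}(\ell_r^W)^2.$$
When none of these $X_i$ is exposed, $A_r\theta=V$. Condition on $(X_{\overline W},Y_{<r})$ under $\mathbb Q^W$ and apply Lemma 2.3. The probability is at most $\mathbb E_{\mathbb Q^W}\,e^{-kb_{r-1}}$.

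(c) $\Lambda_R^W\le e^{kb_R}$, $b_R\le\frac18\ln(d/2)$, and $J$ contains at least $k/4$ of the $X_i$ with $i\in W$. Argue as in (a), conditioning on $(X_{\overline W},Y)$ and taking $Q=d/2$. The probability is at most $\mathbb E_{\mathbb Q^W}\,e^{k-kb_R}$.

Summed over all $W$ and $r$, these probabilities total at most
$$2(2e)^k\sum_{r\ge0}e^{-10\cdot3^rk}<1/100.$$

*Conclusion.* By Lemma 2.1, some execution avoids every bad event and has at least $k/2$ spikes in $J$. In that execution, let $W_r$ be the set of $i$ for which $X_i$ is not exposed in any of the first $r$ rounds.

Since (b) fails for $W_r$ in rounds $1,\dots,r$, we get $\Lambda_r^{W_r}\le e^{kb_r}$ for every $0\le r\le R$. Since (a) fails for $W_{r-1}$ in round $r$, we get $|W_r|\ge|W_{r-1}|-\eta_rk$. Hence $|W_R|\ge3k/4$, and $J$ contains at least $k/4$ spikes indexed by $W_R$. As (c) fails for $W_R$, we conclude that $b_R>\frac18\ln(d/2)$. $\square$

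It remains to solve (3).

**Theorem 2.5.** *For all parameters, $M_R\ge c\Psi/\rho$. For $\epsilon\ge\epsilon_*$, also $M_R\ge ck(L/\ln(1+\epsilon))^{1/R}$.*

*Proof.* The case $\epsilon<\epsilon_*$ follows from the case $\epsilon=\epsilon_*$ by monotonicity and Claim A.1(b). So let $\epsilon\ge\epsilon_*$. If $m>\epsilon n$, then $m\ge c\Psi$ by Claim A.1(c). If $d<16$, then $\Psi=O(k)=O(m)$. We may therefore use the lemmas above.

Put $u=m/k\ge1$ and $\kappa=\ln(1+\epsilon)$. By Lemma 2.2, $u\kappa\ge c$. Fix $1\le j\le R$ and let $s=R-j$. Choose
$$\eta_r=2^{-r-3}\quad(r\le j),\qquad\eta_r=\frac1{8s}\quad(r>j),$$
and take the execution supplied by Lemma 2.4.

For $r>j$ we have $\ln(1+\gamma Q_r)\le10^4\kappa+16sb_{r-1}$. Thus
$$b_r+\kappa\le(b_{r-1}+\kappa)(3+Csm_r/k).$$
Multiply these inequalities and apply AM–GM. Since $L\le2\ln(d/2)$, we obtain
$$L\le C(Cu)^s(b_j+\kappa).\tag{5}$$

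For $j=1$, the number $Q_1$ is an absolute constant, so $b_1+\kappa\le Cu\kappa$. Then (5) gives $L\le\kappa(Cu)^R$. This proves the second assertion. Together with $u\ge1$, it also proves the first when $\epsilon>1$ or $R=1$.

Now let $\epsilon\le1$ and $j\ge2$, and put $t=\epsilon u\ge c$. For $r\le j$, the inequality $\ln(1+z)\le z$ gives
$$b_r\le Ct\exp(2^{r+4}b_{r-1}).$$
Let $T_1=C't$ and $T_{r+1}=e^{T_r}$, with $C'$ sufficiently large. We claim that $b_r\le2^{-r-6}T_r$ for $1\le r\le j$. The case $r=1$ holds by the choice of $C'$. Since $T_r\ge rT_1$, the inductive step is
$$b_{r+1}\le Cte^{T_r/2}\le2^{-r-7}e^{T_r}.$$

We have $e^a\exp^{(i)}(b)\le\exp^{(i)}(a+b)$ for $a,b\ge0$ and $i\ge1$. So (5) implies
$$\epsilon^sL\le C(Ct)^s\exp^{(j-1)}(C't)\le\exp^{(j-1)}\big(C''(s+1)t\big).$$
Therefore, for every $0\le s\le R-2$,
$$\operatorname{Log}^{(R-1-s)}(\epsilon^sL)\le C(s+1)t.\tag{6}$$

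We deduce that $\tau\le C\rho t$. If $\rho=R$, this is immediate from (6). If $\rho<R$ and $\epsilon>1/e$, then $\tau\le1+\ln L=\rho$. In the remaining case, each $s$ either has $\epsilon^sL\le1$, so that its term equals 1, or has $s+1\le\rho$, so that (6) applies. Hence $m\ge ck\tau/(\rho\epsilon)$, which completes the proof. $\square$

## 3 Upper Bound

We build the algorithm from two one-round filters, analyzed in Lemmas 3.6 and 3.7. Lemma 3.8 iterates the second filter, and Theorem 3.9 combines the two phases.

### 3.1 Preliminaries

For real $K\ge1$, let $H_K(x)$ index the $\lfloor K\rfloor$ entries of $x$ largest in magnitude, or all entries if $K\ge n$. Let $x_S$ be $x$ with the entries outside $S$ set to zero. Define
$$\operatorname{Top}(x,K)=\|x_{H_K(x)}\|^2,\qquad\operatorname{Err}^2(x,K)=\|x\|^2-\operatorname{Top}(x,K).$$
For $\nu>0$, call $x$ **$(K,\nu)$-bounded** if $\operatorname{Err}^2(x,K)\le K\nu$.

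We use two published results.

**Theorem 3.1** (Tail estimation, [NS19, Lemma 1.5]). *There is an absolute constant $C_0\ge1$ with the following property. For each integer $K\ge1$, $O(1)$ nonadaptive measurements yield a number $\nu$ such that, with probability at least $0.99$,*
$$\frac{\operatorname{Err}^2(x,C_0K)}{C_0K}\le\nu\le\frac{\operatorname{Err}^2(x,K)}K.$$

**Theorem 3.2** ([CD05]; see [HMT11, Proposition A.3]). *If $G$ is an $m\times p$ standard Gaussian matrix with $m\ge p\ge2$, then for $t>0$,*
$$\Pr[\sigma_{\min}(G)\le t]\le\Big(\frac{et\sqrt m}{m-p+1}\Big)^{m-p+1}.$$

The next two nonadaptive routines follow from standard arguments, given in Appendix B.

**Lemma 3.3.** *Let $y\in\mathbb R^D$, $K\ge1$ and $\Gamma\ge1000$. From $O(K+K\operatorname{Log}(D/K)/\ln\Gamma)$ measurements one can find a $K$-sparse $\hat y$ such that $\|y-\hat y\|^2\le\Gamma^3\operatorname{Err}^2(y,K)$ with probability at least $1-2/\Gamma$.*

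**Lemma 3.4.** *Let $x$ be $(K,\nu)$-bounded and $k\le k'\le K$. From $O(KL)$ measurements and the value $\nu$, one can find $\hat x$ such that $\|x-\hat x\|^2\le\operatorname{Err}^2(x,k')+10k'\nu$ with probability at least $0.98$.*

In every one-round routine of this section, only the decoder uses $\nu$. We can therefore run Theorem 3.1 during the first round.

### 3.2 Algorithm

Both filters take a parameter $q\ge2$ and begin with a uniformly random map $h:[n]\to[D]$, where $D=\lceil Kq^{15}\rceil$. We call $h^{-1}(j)$ a bucket and write $z_j=\|x_{h^{-1}(j)}\|$.

> **Algorithm 3.1: Prune$(x,k',K,a,q)$**
>
> 1. Draw $h$. Let $\ell$ be the least odd integer at least $20\ln q+8$.
> 2. Repeat independently $\ell$ times. Draw a uniform map $f:[D]\to[\lceil100K\rceil]$ and standard Gaussians $g_i$. For each cell $b$, measure $v_b=\sum_{i:f(h(i))=b}g_ix_i$.
> 3. Give bucket $j$ the score $\sigma_j$, the median of its $\ell$ values $v_{f(j)}^2$.
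> 4. Let $U$ contain the $ak'+\lfloor K/(2q)\rfloor$ buckets of highest score. Return $S=h^{-1}(U)$.

> **Algorithm 3.2: Boost$(x,K,\nu,\Gamma,q)$**
>
> 1. Draw $h$.
> 2. Repeat independently three times. Draw standard Gaussians $g_i$ and define $y_j=\sum_{i:h(i)=j}g_ix_i$. Apply Lemma 3.3 to $y$, and select every $j$ with $\hat y_j^2>\Gamma^6\nu$.
> 3. Let $U$ contain the buckets selected at least once. Return $S=h^{-1}(U)$.

The first lemma controls the noise in every small collection of buckets. It plays the role of [KP19, Lemma 3.8], and avoids that lemma's $\log n$ factor by using a second moment.

**Lemma 3.5.** *Let $x$ be $(K,\nu)$-bounded. With probability at least $1-4/q$ over $h$, both of the following hold.*

*(a) All but $2K/q^4$ buckets satisfy $z_j^2\le\nu+\max_{i\in h^{-1}(j)}x_i^2$, where an empty maximum is zero.*

*(b) For every $U\subseteq[D]$ and $K'\ge\max\{K/q,\ |U|+K/q^4\}$, the vector $x_{h^{-1}(U)}$ is $(K',\nu/q)$-bounded.*

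*Proof.* Call $i$ large if $i\in H_K(x)$ or $x_i^2>\nu/q^5$. There are at most $2Kq^5$ large coordinates, so the expected number of colliding pairs among them is at most $2K/q^5$. Let $E_j$ be the energy of the other coordinates in bucket $j$. Then
$$\mathbb E\sum_jE_j^2\le\frac{\nu}{q^5}K\nu+\frac{(K\nu)^2}D\le\frac{2K\nu^2}{q^5}.$$
By Markov's inequality, with probability at least $1-4/q$ there are at most $K/q^4$ colliding large pairs and $\sum_jE_j^2\le K\nu^2/q^4$.

A bucket violating the inequality in (a) has two large coordinates or has $E_j>\nu$. This proves (a). For (b), the set $h^{-1}(U)$ contains at most $|U|+K/q^4\le K'$ large coordinates. Its remaining energy is
$$\sum_{j\in U}E_j\le\sqrt{|U|K}\,\nu/q^2\le K'\nu/q.\qquad\square$$

Prune applies a Count-Sketch [CCF02] to groups of coordinates, as in [LNNT16]. Its exchange argument goes back to [PW11], and Nakos and Song [NS19] used a Gaussian version to cut a list down to $O(k)$ entries. We need a partial reduction, whose cost is proportional to the logarithm of the reduction factor.

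**Lemma 3.6.** *Let $x$ be $(K,\nu)$-bounded. Let $1\le k'\le K$ and $a\ge2$ be integers, and let $q\ge a$. Prune uses $O(K\ln q)$ measurements. With probability $1-O(1/a)$, the vector $x_S$ is $(ak'+K/q,\ \nu/q)$-bounded and*
$$\operatorname{Top}(x_S,ak')\ge\operatorname{Top}(x,k')-ak'\nu.$$

*Proof.* Fix $h$ satisfying Lemma 3.5. Boundedness follows from part (b).

We first bound the number of overestimates. In one repetition, bucket $j$ shares its cell with another bucket of $h(H_K(x))$ with probability at most $1/100$. The contribution to that cell from $j$ and from buckets outside $h(H_K(x))$ has second moment at most $z_j^2+\nu$. So $v_{f(j)}^2>100(z_j^2+\nu)$ with probability at most $1/50$, and
$$\Pr[\sigma_j>100(z_j^2+\nu)]\le2^\ell50^{-\ell/2}\le q^{-20}/2.$$
With probability at least $1-1/q$, at most $K/q^4$ buckets are overestimated in this way. Together with those excluded in Lemma 3.5(a), there are at most $3K/q^4\le K/(2q)$ exceptions. Thus at least $ak'$ buckets of $U$ satisfy
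$$\sigma_j\le100\Big(2\nu+\max_{i\in h^{-1}(j)}x_i^2\Big).\tag{7}$$

Next we control underestimates. Given $f$, the value $v_{f(j)}$ is a centered Gaussian of variance at least $z_j^2$. For $z_j>0$ and $t\ge16$, it follows that
$$\Pr[\sigma_j\le z_j^2/t]\le2^\ell t^{-\ell/4}\le(16/t)^2.$$
Hence $\mathbb E[z_j^2/\sigma_j]\le32$. Put $H=H_{k'}(x)$. With probability $1-O(1/a)$,
$$\sum_{i\in H,\ x_i\ne0}\frac{x_i^2}{\sigma_{h(i)}}\le\frac{ak'}{400}.$$

Let $\vartheta$ be the smallest score in $U$. Discarded buckets have score at most $\vartheta$, so $\|x_{H\setminus S}\|^2\le ak'\vartheta/400$. If $\vartheta\le400\nu$, we are done.

Otherwise, (7) gives $ak'$ coordinates in $S$ with $x_i^2\ge\vartheta/200$. Choose $(a-1)k'$ of them outside $H$ and add them to $H\cap S$. The resulting set has size at most $ak'$. The added energy is at least $ak'\vartheta/400$, which covers the loss. $\square$

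In the next lemma, the cubic estimate for three Gaussian copies is due to [KP19, Lemma 3.6].

**Lemma 3.7.** *Let $x$ be $(K,\nu)$-bounded and $q\ge\Gamma\ge1000$. Boost uses $O(K\ln q/\ln\Gamma)$ measurements. With probability at least $1-14/\Gamma$, the vector $x_S$ is $((1+1/\Gamma)K,\ \nu/q)$-bounded and $\|x_{\overline S}\|^2\le\Gamma^8K\nu$.*

*Proof.* The measurement count follows from Lemma 3.3. Fix $h$ satisfying Lemma 3.5, and put $T=h(H_K(x))$. Call a copy *good* if
$$\|y_{\overline T}\|^2\le\Gamma K\nu\quad\text{and}\quad\|y-\hat y\|^2\le\Gamma^4K\nu.$$
Since $\mathbb E\|y_{\overline T}\|^2\le K\nu$, each copy is good with probability at least $1-3/\Gamma$.

A good copy has $\|\hat y_{\overline T}\|^2\le4\Gamma^4K\nu$, so it selects at most $4K/\Gamma^2$ buckets outside $T$. If all three copies are good, then $|U|+K/q^4\le(1+1/\Gamma)K$, and Lemma 3.5(b) gives boundedness.

Because $\hat y$ is $K$-sparse, a good copy also satisfies
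$$\sum_{j\text{ not selected}}y_j^2\le2\Gamma^6K\nu+2\|y-\hat y\|^2\le4\Gamma^6K\nu.\tag{8}$$
Let $p_j$ be the probability that a given copy is good and does not select $j$. A standard Gaussian $g$ has $\Pr[|g|<p/2]\le p/2$, so $\mathbb E[g^2\mathbf 1_F]\ge p^3/8$ for every event $F$ of probability $p$. As $y_j\sim N(0,z_j^2)$, taking expectations in (8) gives $\sum_jz_j^2p_j^3\le32\Gamma^6K\nu$.

The copies are independent given $h$, so
$$\mathbb E\big[\|x_{\overline S}\|^2\,\mathbf 1\{\text{all copies are good}\}\big]=\sum_jz_j^2p_j^3\le32\Gamma^6K\nu.$$
Apply Markov's inequality. The total failure probability is at most $4/q+9/\Gamma+32/\Gamma^2\le14/\Gamma$. $\square$

When we chain these routines, each uses fresh randomness and acts on the restriction of $x$ to the coordinates that have survived so far. The final estimate is set to zero outside the surviving coordinates.

**Lemma 3.8.** *Let $x$ be $(K,\nu)$-bounded with $K\ge k$, and let $b\ge200$ and $s\ge1$. In $s$ rounds, $O\big(sK(1+(L/b)^{1/s})\big)$ measurements suffice to obtain $\|x-\hat x\|^2\le e^bK\nu$ with probability at least $0.99$.*

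*Proof.* Set
$$v=\max\{2,(L/b)^{1/s}\},\qquad b_r=bv^{r-1},\qquad\Gamma_r=e^{b_r/16},\qquad q_r=e^{b_{r+1}-b_r}\ge\Gamma_r.$$
In each round $r<s$, run Boost with $\Gamma_r,q_r$, and update the boundedness parameters as in Lemma 3.7. In round $s$, apply Lemma 3.3 with $\Gamma_s$. Since $L/b_s\le v$, each round costs $O(Kv)$. The failure probability is at most $\sum_r14/\Gamma_r<0.01$.

Before round $r$, the sparsity parameter is at most $K\prod_i(1+1/\Gamma_i)\le2K$, and the noise parameter is $\nu e^{b-b_r}$. So round $r$ contributes squared error at most
$$2\Gamma_r^8K\nu e^{b-b_r}=2e^{-b_r/2}\,e^bK\nu.$$
These errors lie on disjoint sets of coordinates and sum to at most $e^bK\nu$. $\square$

**Theorem 3.9.** *There is an $R$-round algorithm achieving (1) with probability at least $0.9$ whose number of measurements is*
$$O\Big(\rho k(L/\epsilon)^{1/R}+\frac k\epsilon(\rho+\tau)\Big)\quad\text{for }0<\epsilon\le1,\qquad O(\rho\Psi)\quad\text{for }\epsilon>1.$$

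*Proof.* Suppose first that $\epsilon\le1$.

*Initialization.* Choose a constant integer $a$ so that the failure probabilities in Lemma 3.6, with parameters $a_r=2^ra$ for $r\ge1$, sum to at most $0.01$. Put $G_r=a_1\cdots a_r$ and $k_r=G_rk$, with $k_0=k$.

During round one, apply Theorem 3.1 with $K=\lceil20ak/\epsilon\rceil$ to obtain $\nu_0$. Put $K_0=C_0K=O(k/\epsilon)$, and condition on the success of this step. If $\nu_0=0$, then $x$ is $K_0$-sparse, and $O(K_0)$ Vandermonde rows, which we always include in round one, determine it. Otherwise $x$ is $(K_0,\nu_0)$-bounded, and
$$\Delta:=k_1\nu_0\le\tfrac\epsilon{10}\operatorname{Err}^2(x,k).$$
For $R=1$, Lemma 3.4 with $k'=k$ finishes the proof. Assume now that $R\ge2$.

For a large constant $C_1$, define
$$t=C_1\big(\rho\epsilon(L/\epsilon)^{1/R}+\rho+\tau\big),\qquad t_1=t,\qquad t_{r+1}=e^{t_r/2},\qquad q_r=e^{t_r}.$$
Our budget is $O(kt/\epsilon)$. Induction gives $t_r\ge2^{r-1}t$ and the first inequality below. The second follows because $\ln G_{r+1}=O(r^2)$.
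$$t_r\ge4\exp^{(r-1)}(\tau),\qquad t_r\ge12\rho\ln G_{r+1}.\tag{9}$$
In particular, $q_r\ge G_{r+1}^2\ge2a_{r+1}$.

*Pruning.* In round $r$, run Prune with parameters $k_{r-1},K_{r-1},a_r,q_r$, and set
$$K_r=k_r+K_{r-1}/q_r,\qquad\nu_r=\nu_{r-1}/q_r.$$
Stop after the first round $j$ for which $K_0/q_j\le k_j$ or $j=R-1$. Let $S$ be the surviving set.

As long as $k_r<K_0/q_r$, induction gives $K_r\le2K_0/q_r\le K_0$. The cost of this phase is therefore
$$O\Big(K_0t+K_0\sum_{r<j}t_{r+1}/q_r\Big)=O(K_0t).$$
The loss in round $r$ is at most $k_r\nu_{r-1}$. This quantity starts at $\Delta$ and at least halves in each round. Hence $x_S$ is $(K_j,\nu_j)$-bounded, and
$$\operatorname{Top}(x_S,k_j)\ge\operatorname{Top}(x,k)-2\Delta,\qquad k_j\nu_j\le\Delta/q_j.$$

It suffices to find $\hat x$ supported on $S$ with
$$\|x_S-\hat x\|^2\le\operatorname{Err}^2(x_S,k_j)+2\Delta,\tag{10}$$
because then
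$$\|x-\hat x\|^2\le\|x\|^2-\operatorname{Top}(x_S,k_j)+2\Delta\le\operatorname{Err}^2(x,k)+4\Delta.$$

*Finishing when $K_0/q_j>k_j$.* Here $j=R-1$. By (9) and the term $s=0$ of $\tau$, we have $q_j\ge\exp^{(R-1)}(\tau)\ge L$. Apply Lemma 3.4 with $k'=k_j$. It costs $O(K_jL)=O(K_0)$, and it gives (10) since $10k_j\nu_j\le2\Delta$.

*Finishing when $K_0/q_j\le k_j$.* Here $K_j\le2k_j$. Apply Lemma 3.8 with
$$b=t_j,\qquad s=\min\{R-j,\lceil2\rho\rceil\}\le3\rho.$$
Its error is at most $q_jK_j\nu_j\le2\Delta$, which gives (10). Its cost is
$$O\big(\rho kG_j(1+(L/t_j)^{1/s})\big).$$

We have $G_j=O(\epsilon^{-1/2})$. This is clear for $j=1$. For $j\ge2$, the phase did not stop at round $j-1$, so $G_j^2\le q_{j-1}<K_0/k$. Thus $\rho kG_j$ is within budget. For the other term there are three cases.

- If $s<R-j$, then $\rho<R$ and $s\ge2\ln L/\operatorname{Log}(1/\epsilon)$. So $L^{1/s}\le\sqrt{e/\epsilon}$, and the term is $O(\rho k/\epsilon)$.
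- If $s=R-j$ and $j=1$, then $t\ge\epsilon(L/\epsilon)^{1/R}$ gives $(L/t)^{1/s}\le(L/\epsilon)^{1/R}$. The term is $O(\rho k(L/\epsilon)^{1/R})$.
- If $s=R-j$ and $j\ge2$, then $\tau\ge\operatorname{Log}^{(j-1)}(\epsilon^sL)$. By (9),
$$t_j=e^{t_{j-1}/4}\,e^{t_{j-1}/4}\ge G_j^{3\rho}\exp^{(j-1)}(\tau)\ge G_j^s\,\epsilon^sL.$$
The term is again $O(\rho k/\epsilon)$.

All measurement counts are fixed in advance, and the total failure probability is at most $0.04$. This settles the case $\epsilon\le1$.

*Large $\epsilon$.* Suppose $\epsilon$ exceeds a sufficiently large constant $\epsilon_0$. Apply Theorem 3.1 with $K=k$, treating $\nu=0$ as before. Use Lemma 3.8 with sparsity $C_0k$, with $b=\ln(\epsilon/C_0)\ge\frac12\ln(1+\epsilon)$, and with $s=\lceil\rho\rceil\le R$. The error is at most $\epsilon\operatorname{Err}^2(x,k)$. Either $s=R$ or $s\ge1+\ln L$, and in both cases the cost is $O(\rho\Psi)$.

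For $1<\epsilon\le\epsilon_0$, run the algorithm for $\epsilon=1$. It has the same $\rho$, and it has $\tau\le1+\ln L\le\rho L^{1/R}$. Its cost is therefore $O(\rho kL^{1/R})=O(\rho\Psi)$. $\square$

Finally, we cover the smallest values of $\epsilon$ by measuring part of the residual directly.

**Corollary 3.10.** *For all $n,k,R$ and $\epsilon\ge0$, we have $M_R\le C\rho\Psi$.*

*Proof.* Only $\epsilon<\epsilon_*$ remains. Run Theorem 3.9 with accuracy $\epsilon_*$ to obtain $\hat x$. By Claim A.1(b), this costs $O(\epsilon_*n)$. In round one, also measure the projection $\Pi x$ onto an independent, uniformly random subspace of dimension $p=\min\{n,\lceil800\epsilon_*n\rceil\}$. Output $\hat x+\Pi(x-\hat x)$.

If $p=n$, the output is exact. Otherwise, the fraction of a nonzero residual's energy that is removed has distribution $\mathrm{Beta}(p/2,(n-p)/2)$, with mean $p/n$ and variance at most $2p/n^2$. By Chebyshev's inequality, this fraction is at least $p/(2n)\ge\epsilon_*$ with probability at least $1-8/p\ge0.99$. The approximation factor is then at most $(1+\epsilon_*)(1-\epsilon_*)\le1$. $\square$

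## References

[AAAK17] A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.

[ACD13] E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

[CCF02] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[CD05] Z. Chen and J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.

[GLPS10] A. Gilbert, Y. Li, E. Porat, and M. Strauss. Approximate sparse recovery: Optimizing time and measurements. *STOC*, 2010.

[HCN11] J. Haupt, R. Castro, and R. Nowak. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Trans. Inf. Theory*, 2011.

[HMT11] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

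[IPW11] P. Indyk, E. Price, and D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.

[KP19] A. Kamath and E. Price. Adaptive sparse recovery with limited adaptivity. *SODA*, 2019.

[LNNT16] K. G. Larsen, J. Nelson, H. Nguyen, and M. Thorup. Heavy hitters via cluster-preserving clustering. *FOCS*, 2016.

[NS19] V. Nakos and Z. Song. Stronger $\ell_2/\ell_2$ compressed sensing; without iterating. *STOC*, 2019. arXiv:1903.02742.

[NSWZ18] V. Nakos, X. Shi, D. Woodruff, and H. Zhang. Improved algorithms for adaptive compressed sensing. *ICALP*, 2018.

[PW11] E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.

[PW12] E. Price and D. Woodruff. Applications of the Shannon–Hartley theorem to data streams and sparse recovery. *ISIT*, 2012.

[PW13] E. Price and D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.

[Sib69] R. Sibson. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 1969.

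## A Appendix for Lower Bound

*Proof of Lemma 2.1.* Let $P$ be the projection onto the orthogonal complement of all measured rows. The transcript determines $\tilde x=(I-P)x+P\hat x$. Put $v=P(\hat x-\theta)$, so that $\tilde x-\theta=(I-P)w+v$.

When recovery succeeds, $\|Pw-v\|^2\le\|x-\hat x\|^2\le(1+\epsilon)\|w\|^2$. Rearranging,
$$\|v\|^2\le2\langle v,Pw\rangle+\|(I-P)w\|^2+\epsilon\|w\|^2.$$
Given $X$ and the transcript, $\langle v,Pw\rangle\sim N(0,\|v\|^2)$. So with probability at least $0.99$ we have $2\langle v,Pw\rangle\le6\|v\|\le\|v\|^2/2+18$. If recovery also succeeds, then
$$\|\tilde x-\theta\|^2\le36+3\|(I-P)w\|^2+2\epsilon\|w\|^2.$$
Since $\mathbb E\|(I-P)w\|^2=\mathbb E\sum_rm_r\le m$ and $1\le m\le\epsilon n$, the right side has mean at most $41\epsilon n$. By Markov's inequality and $kd\ge n/2$, with probability at least $0.75-0.01-0.1>1/2$,
$$\|\tilde x-\theta\|^2\le410\epsilon n\le k\mu^2/8.$$
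In that case at most $k/2$ coordinates have $|\tilde x_l-\theta_l|\ge\mu/2$. Take $J=\{l:\tilde x_l>\mu/2\}$, replacing it by the empty set if it has more than $2k$ elements. $\square$

*Proof of Lemma 2.2.* Choose a uniform block $i$ and a fresh uniform coordinate $X'$ in it. Put $\theta^+=\theta+\mu e_{X'}$ and $\theta'=\theta^+-\mu e_{X_i}$. Write $\mathbb P_\vartheta$ for the law of the transcript on input $\vartheta+w$. The chain rule gives
$$D_{\rm KL}(\mathbb P_\theta\|\mathbb P_{\theta^+})=\frac{\mu^2}2\,\mathbb E_{\mathbb P_\theta}\sum_r\|A_re_{X'}\|^2.$$
The coordinate $X'$ is uniform over $kd$ positions and independent of $\theta$, so this divergence averages to at most $\gamma m/(2k)$.

The pairs $(\theta,\theta^+)$ and $(\theta',\theta^+)$ have the same law. By Pinsker's inequality and the triangle inequality, the expected total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ is at most $\sqrt{\gamma m/k}$.

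On input $\theta+w$, Lemma 2.1 gives $\Pr[X_i\in J]\ge1/4$. On input $\theta'+w$, the coordinate $X_i$ is uniform over $kd$ positions and independent of $J$, so this probability is at most $2/d\le1/8$. Hence $\gamma m/k\ge1/64$. $\square$

**Claim A.1.**

*(a) $\epsilon_*\le\min\{1,2/L\}$.*

*(b) If $\epsilon_*\le\epsilon\le\min\{1,2/L\}$, then $\rho\le3$ and $\Psi=\Theta\big(\frac k\epsilon\operatorname{Log}^{(R)}(n/k)\big)=\Theta(\epsilon_*^2n/\epsilon)$.*

*(c) If $\epsilon\ge\epsilon_*$, then $\Psi=O(\epsilon n)$.*

*Proof.* Part (a) follows from $\epsilon_*^2\le Lk/n$, $L\le n/k$ and $L^3\le2n/k$.

In (b), we have $\ln L\le2\operatorname{Log}(1/\epsilon)$, so $\rho\le3$. The formula for $\Psi$ is immediate when $R=1$. For $R\ge2$, every term of $\tau$ with $s\ge1$ equals 1, and $(L/\epsilon)^{1/R}\le\sqrt2/\epsilon$.

Part (c) follows from (b) in the range covered there. Outside that range $\epsilon\ge1/L$, so $\Psi=O(kL^2)=O(n/L)=O(\epsilon n)$. $\square$

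## B Appendix for Upper Bound

*Proof of Lemma 3.3.* Round $K$ down to an integer. If $D\le2K$, measure all of $y$ and keep its $K$ largest entries. Otherwise let $G$ be a standard Gaussian matrix with
$$m=\Big\lceil4K+8+\frac{16K\ln(eD/K)}{\ln\Gamma}\Big\rceil$$
rows, and let $\hat y$ minimize $\|G(y-\hat y)\|$ over $K$-sparse vectors.

By Theorem 3.2, a fixed set of $2K$ columns has smallest singular value at most $\sqrt{m/\Gamma}$ with probability at most $(2e/\sqrt\Gamma)^{m/2}\le\Gamma^{-m/8}$. There are at most $(eD/K)^{2K}$ such sets. So with probability at least $1-1/\Gamma$, every $2K$-sparse $v$ satisfies $\|Gv\|^2\ge m\|v\|^2/\Gamma$.

Write $y=y_H+\zeta$ with $H=H_K(y)$. With probability at least $1-1/\Gamma$ we have $\|G\zeta\|^2\le\Gamma m\|\zeta\|^2$. Minimality gives $\|G(\hat y-y_H)\|\le2\|G\zeta\|$, and therefore $\|\hat y-y_H\|\le2\Gamma\|\zeta\|$. Thus $\|\hat y-y\|^2\le(2\Gamma+1)^2\|\zeta\|^2\le\Gamma^3\|\zeta\|^2$. $\square$

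*Proof of Lemma 3.4.* Lemma 3.3 with $\Gamma=1000$ gives a vector $x'$ whose residual $\zeta=x-x'$ has $\|\zeta\|^2\le10^9K\nu$, with probability at least $0.998$. In the same round, measure $Gx$, where $G$ is an independent random sign matrix with $m=\lceil CKL\rceil$ rows. Compute $\tilde x=x'+G^{\mathsf T}G\zeta/m$, and put $\xi=\tilde x-x$.

Condition on a successful $x'$. For each $i$,
$$\xi_i=\frac1m\sum_{s\le m}\sum_{l\ne i}G_{si}G_{sl}\zeta_l$$
is a weighted sum of independent signs. Hoeffding's inequality gives $\Pr[\xi_i^2>v]\le2\exp(-mv/(2\cdot10^9K\nu))$. For large $C$, integration yields
$$\mathbb E\big[\xi_i^2\mathbf 1\{\xi_i^2>\nu\}\big]\le\frac{k\nu}{900n}.$$
Hence $9\sum_i\xi_i^2\mathbf 1\{\xi_i^2>\nu\}\le k\nu$ with probability at least $0.99$.

Set $\hat x_i=\tilde x_i$ if $|\tilde x_i|>2\sqrt\nu$, and $\hat x_i=0$ otherwise. If $\xi_i^2\le\nu$, a retained coordinate has $|x_i|>\sqrt\nu\ge|\xi_i|$, and a discarded one has $|x_i|\le3\sqrt\nu$. Either way its squared error is at most $\min\{x_i^2,9\nu\}$. If $\xi_i^2>\nu$, its squared error is at most $9\xi_i^2$. Therefore
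$$\|x-\hat x\|^2\le\sum_i\min\{x_i^2,9\nu\}+k\nu\le\operatorname{Err}^2(x,k')+10k'\nu.\qquad\square$$
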